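# Instance-optimal private release of the chi-squared statistic without public margins

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Sei and Ohsuga showed that the χ² value of an I × J contingency table can be released with ε-differential privacy by adding Laplace noise of scale Δ_R/ε. Their theorem requires public row sums, and Δ_R reflects the worst table with those sums.

**Results:** We give a mechanism, ClipChi, that is ε-differentially private when only I, J and the sample size n are public. We determine in closed form the smallest error achievable in a neighborhood of each table, including tables with small or empty rows and columns. For 1/n ≤ ε ≤ 1, ClipChi attains this local minimax error at every table, up to an absolute constant. The error is at most a constant times Δ_R/ε and can be smaller by an unbounded factor. For fixed ε, suppose that the largest relative residual times the smallest expected count tends to infinity. Then a suitably tuned ClipChi is asymptotically optimal within the factor sinh(ε)/ε.

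**Conclusions:** The χ² value can be released with locally optimal accuracy, in nearly linear time, without disclosing any margin. The absolute constants are large, so the earlier mechanism can still be more accurate on small balanced tables.

**Keywords:** Differential privacy, Chi-squared testing, Instance optimality

## Introduction

Genetic association studies often summarize the relation between a genotype and a disease by a χ² value. Aggregate genetic statistics can reveal who took part in a study [1], so such values need protection before they are shared.

For general I × J tables, Sei and Ohsuga [2] computed the global sensitivity Δ_R of χ² and built the mechanism RandChiDist on it. Their theorem has two limitations. First, the row sums must be public. The number of patients with a rare diagnosis is then disclosed exactly, and a change in one person's diagnosis falls outside the guarantee. Without this assumption, the global sensitivity is of order n [3]. Second, Δ_R is at least I for every sample size, even where one record hardly affects χ².

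This paper removes both limitations. We identify an explicit function Ψ of the table that gives the best locally achievable error up to absolute constants, and we construct a mechanism that attains it (Theorem 1). No condition is placed on the cell counts, and no factor depending on I, J or n is lost. For tables with large counts, we also obtain nearly matching leading constants (Theorem 2).

The "Preliminaries" and "Related work" sections give the setting and earlier results. The "Proposed method" section contains the mechanism and all proofs. The "Evaluation" section compares errors on explicit tables, and the "Discussion" and "Conclusion" sections state the scope of the results.

## Preliminaries

### χ² hypothesis test of independence

Let I, J, n ≥ 2. A table D has nonnegative integer entries $O_{ij}$ with total n, row sums $m_i$ and column sums $s_j$. Put $E_{ij}=m_is_j/n$, and put $q_{ij}=O_{ij}/E_{ij}$ when $E_{ij}>0$. Leaving out empty rows and columns,

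$$\chi^2(D)=\sum_{i,j}\frac{(O_{ij}-E_{ij})^2}{E_{ij}}=\sum_{i,j}O_{ij}q_{ij}-n=n\sum_{i,j}\frac{O_{ij}^2}{m_is_j}-n. \tag{1}$$

The classical test rejects independence when this value is large. Since $O_{ij}\le\min(m_i,s_j)$,

$$q_{ij}\le n/\max(m_i,s_j). \tag{2}$$

**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $m_*,\ s_*$ | Smallest row sum and smallest column sum |
| $\mu$ | Smallest margin, $\min(m_*,s_*)$ |
| $E_*$ | Smallest expected count, $m_*s_*/n$ |
| $\rho$ | Largest relative residual, $\max_{i,j}\lvert q_{ij}-1\rvert$, when $E_*>0$ |

### Privacy model

Two tables are *neighbors* if one arises from the other by moving one record to any other cell. The *distance* between two tables is the least number of moves that connects them.

**Definition 1** ([4]) A mechanism $\mathcal M$ is ε-differentially private if $P(\mathcal M(D)\in A)\le e^{\epsilon}P(\mathcal M(D')\in A)$ for all neighbors D, D′ and all measurable sets A.

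At distance t, the same inequality holds with $e^{\epsilon t}$. We treat mechanisms as functions of the table, since any dependence on the order of the records can be removed by shuffling them. The *error* of $\mathcal M$ at D is $|\mathcal M(D)-\chi^2(D)|$.

A constant mechanism can have zero error at one table. Optimality at D therefore refers to the worst error over tables near D, that is, to the *local minimax* error.

## Related work

Uhler et al. [5] and Yu et al. [6] found the sensitivity of χ² for 2 × 3 tables with public group sizes. Sei and Ohsuga [2] treated all I and J. For fixed positive row sums, of which the two smallest are $m_\alpha\le m_\beta$, they showed that the global sensitivity under moves within a row is

$$\Delta_R=\frac{(m_\alpha+m_\beta)n}{m_\alpha(1+m_\beta)}\quad(J\ge3),\qquad \Delta_R=\frac{n^2}{m_\alpha(n-m_\alpha+1)}\quad(J=2).$$

RandChiDist thus has expected error $\Delta_R/\epsilon$. In both cases,

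$$n/m_*\le\Delta_R\le 2n/m_*. \tag{3}$$

Other methods perturb the cells and recalibrate the test [3, 7, 8], or release a test decision [9, 10]. Our subject is the accuracy of the released χ² value.

Several general ideas that we use are known.

- Nissim et al. [11] introduced noise scaled to a smooth bound on local sensitivity. Yamamoto and Shibuya [12] applied it to statistics from genome-wide association studies.
- Hladík and Tětek [13] observed that, with suitable polynomial tails, a shift and a rescaling of the noise can share one privacy budget. Our noise is a simplified relative of their distribution.
- Replacing a statistic by a less sensitive surrogate is a standard device; see, for example, [14].
- Asi and Duchi [15] related local minimax error to the local modulus of continuity, and we use their type of two-point argument. Their inverse sensitivity mechanism loses logarithmic factors in general, and constant factors under further conditions. It requires the distance to the nearest database having each possible value.
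- Takakura [16] obtained sharp local constants for means, variances and covariances. The constant 1/sinh ε below is the mean error of the geometric mechanism for counts [17].

Our contribution is the closed form of the modulus of χ² at every table, together with an explicit mechanism that attains it. We know of no earlier result of either kind for general I × J tables.

### Adversarial model

A trusted curator holds the table. The analyst knows n, the lists of categories and the parameters of the mechanism, and may know all records but one. Both attributes of the remaining record are protected.

## Proposed method

### Overview

For t ≥ 1, define the levels $M_t$, $S_t$ and $T_t$ by

$$\sum_i(M_t-m_i)_+=t,\qquad \sum_j(S_t-s_j)_+=t,\qquad T_t=\min\{n,\max\{1,M_t,S_t\}\}.$$

Thus $M_t$ is the height reached when t units are poured into the smallest rows. The optimal error will be

$$\Psi_t(D)=\min\left\{\frac{nt}{T_t},\ \ t\rho+\frac{t^2}{E_*}\right\}. \tag{4}$$

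By (1), each record contributes its ratio $q_{ij}$ to χ². We cap that contribution:

$$H_\tau(D)=\sum_{O_{ij}>0}O_{ij}\min\{q_{ij},\tau\}-n.$$

When $E_*>0$, we also put

$$A_i=\sum_j\frac{O_{ij}}{m_i}q_{ij},\qquad B_j=\sum_i\frac{O_{ij}}{s_j}q_{ij},\qquad g_{ij}=2q_{ij}-A_i-B_j,\qquad L=\max g_{ij}-\min g_{ij}.$$

For a public parameter λ > 1, define

$$G(D)=H_{2n/T_\lambda}(D),\qquad \sigma(D)=\min\left\{\frac{10n}{T_\lambda},\ \ L+\frac{50\lambda}{E_*}\right\}. \tag{5}$$

If $E_*=0$, the second entry of each minimum in (4) and (5) is +∞. Throughout, $\theta=1-1/\lambda$.

**Algorithm 1** ClipChi

*Input:* a table D, ε > 0 and λ ≥ 1 + 4/ε.

1. Compute G(D) and σ(D) from (5).
2. Set $\gamma=\epsilon(\lambda-1)-2$, so that γ ≥ 2.
3. Draw Z with density $\frac\gamma2(1+|z|)^{-\gamma-1}$.
4. Output $Y=G(D)+\lambda\sigma(D)Z$.

The noise satisfies $P(|Z|>z)=(1+z)^{-\gamma}$ and $\mathbb E|Z|=1/(\gamma-1)$.

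### Optimal error of the χ² value

**Theorem 1** *ClipChi is ε-differentially private for every ε > 0 and λ ≥ 1 + 4/ε. Moreover, there are absolute constants c, C > 0 such that the following holds for every table D and every integer t with 1/ε ≤ t ≤ n. Put* $\beta=1/(1+e^{\epsilon t})$.

*(a) With λ = 5t, the error of ClipChi at D has mean at most* $C\Psi_t(D)$*, and it exceeds* $C\Psi_t(D)$ *with probability less than β.*

*(b) For every ε-differentially private mechanism, there is a table within distance 4t of D at which its error is at least* $c\Psi_t(D)$ *with probability at least β.*

*(c) Every D′ within distance 4t of D satisfies* $c\Psi_t(D)\le\Psi_t(D')\le C\Psi_t(D)$.

*(d) If all row sums are positive, then* $\Psi_t(D)\le t\Delta_R$.

For 1/n ≤ ε ≤ 1, take t = ⌈1/ε⌉, so that $\beta\ge1/(1+e^2)$. The local minimax expected error is then of order $\Psi_t(D)$, and one mechanism attains it at all tables.

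*Proof* We use Propositions 1 and 2 and Lemmas 1 and 4, which are proved below.

For privacy, consider two neighbors with centers G, G′ and noise scales $b=\lambda\sigma\le b'=\lambda\sigma'$. Proposition 1 gives $b\ge\theta b'$ and $|G-G'|\le(1-\theta)b'$. For an output y, put $U=1+|y-G|/b$ and $U'=1+|y-G'|/b'$. Then

$$U'\le U+(1-\theta)\le \frac U\theta,\qquad U\le1+\frac{|y-G'|+(1-\theta)b'}{\theta b'}=\frac{U'}\theta .$$

The two output densities are $\gamma U^{-\gamma-1}/(2b)$ and $\gamma U'^{-\gamma-1}/(2b')$. Their ratio, in either order, is at most

$$\theta^{-(\gamma+2)}\le e^{(\gamma+2)/(\lambda-1)}=e^\epsilon.$$

(a) Lemma 4 gives ρ ≤ L ≤ 8ρ when $E_*>0$. Hence, for every table and every λ > 1,

$$\Psi_\lambda\le\lambda\sigma\le50\Psi_\lambda. \tag{6}$$

By Proposition 1 and Lemma 1, the error is at most $\lambda\sigma(0.1+|Z|)\le1250\,\Psi_t\,(0.1+|Z|)$. Here $\gamma\ge4\epsilon t-2\ge2\epsilon t$. Thus $\mathbb E|Z|\le1$ and $P(|Z|>1)\le4^{-\epsilon t}<\beta$, because εt ≥ 1.

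(b) Let ω be the difference between the largest and smallest χ² values within distance 4t of D. Some table in this ball has a value that differs from χ²(D) by at least ω/2. Cut a shortest path from D to that table into four pieces of length at most t. One piece has endpoints $D_1,D_2$ whose values differ by at least ω/8.

Let $p_k$ be the probability of an error of at least ω/16 at $D_k$. An output with error below ω/16 at $D_1$ has error at least ω/16 at $D_2$. Therefore $1-p_1\le e^{\epsilon t}p_2$, so $\max(p_1,p_2)\ge\beta$. Proposition 2 gives $\omega\ge c_0\Psi_t(D)$.

Part (c) follows from Proposition 2, applied in both directions. Part (d) follows from $T_t\ge m_*$ and (3). □

**Proposition 1** *For λ > 1 and neighbors D, D′,*

$$0\le\chi^2(D)-G(D)\le\frac{\lambda\sigma(D)}{10},\qquad \theta\sigma(D')\le\sigma(D),\qquad |G(D)-G(D')|\le\max\{\sigma(D),\sigma(D')\}.$$

*Proof* Write $T=T_\lambda$, and use primes for quantities at D′. Call a table *regular* if σ < 10n/T.

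Suppose that D is regular. By Lemma 1,

$$\frac{50\lambda n}{m_*s_*}<\frac{10n}{\max(m_*,s_*)},$$

so μ > 5λ. All margins of D and D′ are then at least λ, and Lemma 2(iii) gives G = χ² at both tables. On the segment joining them, the reciprocal of the smallest expected count is at most

$$\eta=E_*^{-1}(1-0.2/\lambda)^{-2}. \tag{7}$$

Lemma 3 now gives

$$|\chi^2(D)-\chi^2(D')|\le L+14\eta\le\sigma,\qquad \sigma'\le L+(28+50\lambda)\eta\le\sigma/\theta. \tag{8}$$

The last step uses $(1+0.56/\lambda)(1-0.2/\lambda)^{-2}\le(1-0.96/\lambda)^{-1}$. So all three claims hold when D is regular. By symmetry, the third also holds when D′ is regular.

If D is not regular, the first claim is Lemma 2(ii). The second follows from $\sigma'\le10n/T'$ and Lemma 1(iii).

It remains to prove the third claim when neither table is regular. Assume that $\tau=2n/T\le\tau'=2n/T'$. Lemma 1(iii) gives $\tau'-\tau\le\tau'/\lambda$. By Lemma 2,

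$$|G-G'|\le|H_\tau(D)-H_{\tau'}(D)|+|H_{\tau'}(D)-H_{\tau'}(D')|\le\tau'+4\tau'=\sigma'.\qquad\square$$

**Proposition 2** *Let t be an integer with 1 ≤ t ≤ n. Let ω be the difference between the largest and smallest χ² values within distance 4t of D. For absolute constants* $c_0,C_0>0$,

$$c_0\Psi_t(D)\le\omega\le C_0\Psi_t(D).$$

*Also,* $\Psi_t(D')\le C_0\Psi_t(D)$ *for every D′ in this ball.*

*Proof* Take λ = 4t. By Proposition 1, $\sigma(D')\le\theta^{-\lambda}\sigma(D)\le4\sigma(D)$ throughout the ball. Summing along a shortest path gives $|G(D')-G(D)|\le4\lambda\sigma(D)$. Adding the bias bound gives $\omega\le9\lambda\sigma(D)$. Both upper bounds now follow from (6) and Lemma 1(ii).

For the lower bound, write $T=T_t$ and consider three cases.

*Case 1: T < t.* Here $T=\max\{1,M_t,S_t\}$. Put $r=\lceil t/T\rceil$, so that 2 ≤ r ≤ t. Each row contributes at most T to the sum defining $M_t$. Hence at least r rows have $m_i<M_t\le T$. Likewise, at least r columns have $s_j<T$.

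Choose r such rows and r such columns. Together they contain at most 2rT ≤ 4t records. Remove these records, and remove further ones if needed so that at least r are removed. Return the removed records to the chosen r × r block in one of two ways: all in one cell, or along the diagonal with every diagonal cell occupied.

A cell that is the only occupied cell of its row and column contributes exactly 1 to $\sum O_{ij}^2/(m_is_j)$. All other contributions agree in the two tables. Therefore

$$\omega\ge n(r-1)\ge \frac{nt}{2T}\ge\frac{\Psi_t}2.$$

*Case 2: μ ≥ 2t and* $\rho\ge224t/E_*$. By Lemma 4, there are a row i and columns j, l with $g_{ij}-g_{il}\ge\rho$. Take t records of row i, and place them either all in column j or all in column l. No margin falls below half its value along the segment from D to either table. Lemma 3, with $\eta=4/E_*$, gives

$$\omega\ge t\rho-112t^2/E_*\ge t\rho/2\ge\Psi_t/3.$$

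*Case 3: neither case above holds.* In particular, T ≥ t. If n < 3t, the ball contains every table, including tables with χ² = 0 and χ² = n. Then $\omega\ge n\ge\Psi_t$. So assume that n ≥ 3t.

Let a be a smallest row and k a smallest column. We claim that

$$O_{ak}\le s_*/2+224t. \tag{9}$$

If μ < 2t, this follows from $O_{ak}\le\mu$. Otherwise $\rho<224t/E_*$, and it follows from $O_{ak}\le E_*(1+\rho)$ and $E_*\le s_*/2$.

Choose a row b ≠ a and a column l ≠ k, and remove any 3t records. For u ∈ {0, t, 2t}, form $D_u$ by returning t of them to cell (b, k), u to cell (a, k), and 2t − u to cell (a, l). These three tables have the same row sums, and row a has a sum $m\le m_*+2t$.

Let s be the sum of column k in $D_0$, and let z be the part of s outside row a. By (9), $z\ge\max\{t,\ s_*/2-226t\}$. Hence

$$s+2t\le s_*+3t\le457z.$$

For some Q ≥ 0 that does not depend on u, the contribution of column k to $\sum O_{ij}^2/(m_is_j)$ is

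$$\frac{Q+(s-z+u)^2/m}{s+u}=\frac{s+u-2z}{m}+\frac{Q+z^2/m}{s+u}.$$

Its second difference at u = 0, t, 2t is at least $2z^2t^2/\big(ms(s+t)(s+2t)\big)$. The contribution of column l has the same form in 2t − u, so it is convex. (It is affine if that column is empty outside row a.) The other columns do not change. The second difference of χ² is at most 2ω, so

$$\omega\ge\frac1{457^2}\cdot\frac{nt^2}{(m_*+2t)(s_*+3t)}.$$

If μ ≥ 2t, the last denominator is at most $5m_*s_*$, while $\Psi_t\le225t^2/E_*$. If μ < 2t, that denominator is at most $5t\cdot4T$, while $\Psi_t\le nt/T$. Either way, $\omega\ge c_0\Psi_t$. □

The four lemmas used above follow.

**Lemma 1** *Let t, κ ≥ 1 and λ > 1.*

*(i)* $\max(m_*,s_*)\le T_t\le\max(m_*,s_*)+t$.

*(ii)* $T_t\le T_{\kappa t}\le\kappa T_t$*, and hence* $\Psi_t\le\Psi_{\kappa t}\le\kappa^2\Psi_t$.

*(iii)* $\theta T_\lambda(D')\le T_\lambda(D)$ *for all neighbors D, D′.*

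*Proof* The function $V(u)=\sum_i(u-m_i)_+$ vanishes for $u\le m_*$ and then increases with slope at least 1. This gives $m_*\le M_t\le m_*+t$. Also $V(\kappa u)\ge\kappa V(u)$, which gives $M_t\le M_{\kappa t}\le\kappa M_t$.

One move changes V(u) by at most 1. So $V_{D'}(M_\lambda/\theta)\ge(\lambda-1)/\theta=\lambda$, and thus $M_\lambda(D')\le M_\lambda(D)/\theta$. The same statements hold for columns, and they imply those for T. □

**Lemma 2** *(i) For τ > 0 and neighbors D, D′, we have* $|H_\tau(D)-H_\tau(D')|\le4\tau$.

*(ii) Let* $\tau=2n/T_\lambda(D)$*. At D, we have* $0\le\chi^2-H_\tau\le n\lambda/T_\lambda$*, and* $0\le H_{\tau'}-H_\tau\le\lambda(\tau'-\tau)$ *for every τ′ ≥ τ.*

*(iii) If μ ≥ λ, then G = χ².*

*Proof* (i) Write the term of a cell as $\phi=\min\{nO^2/(ms),\tau O\}$, with φ = 0 if O = 0. Keep n fixed in this expression. Start from the n − 1 records shared by D and D′, and add one record to a cell (a, k).

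At that cell, O/m and O/s do not decrease, so the new term φ′ is at least φ. Also $\phi\ge(O/(O+1))^2\phi'$. The increase is therefore at most $2\phi'/(O+1)\le2\tau$.

Each other term of row a is multiplied by a factor between $m_a/(m_a+1)$ and 1. These terms total at most $\tau m_a$, so together they lose at most τ. The same holds for column k. Adding a record thus changes the sum by an amount in [−2τ, 2τ]. Applying this to both D and D′ proves (i).

(ii) Write $T=T_\lambda$. If T = 1, nothing is clipped, by (2). Otherwise, transposing if necessary, $T\le M_\lambda$, so $\sum_i(T-m_i)_+\le\lambda$. By (2),

$$0\le\chi^2-H_\tau\le\sum_{m_i>0}m_i\Big(\frac n{m_i}-\frac{2n}T\Big)_+\le\frac{n\lambda}T.$$

A record with $q_{ij}>\tau$ lies in a row with $m_i<T/2$, and such a row has $m_i<T-m_i$. So there are at most λ such records. Each of them gains at most τ′ − τ when the cap is raised.

(iii) Lemma 1(i) gives $T_\lambda\le2\max(m_*,s_*)$. By (2), no $q_{ij}$ exceeds $2n/T_\lambda$. □

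**Lemma 3** *Let D′ be at distance at most d from D. Suppose that* $1/E_*\le\eta$ *at every real table on the segment between them. Then*

$$\Big|\chi^2(D')-\chi^2(D)-\sum_{i,j}g_{ij}(D)(O'_{ij}-O_{ij})\Big|\le14\eta d^2,\qquad |L(D')-L(D)|\le28\eta d.$$

*Proof* The gradient of $n\sum O_{ij}^2/(m_is_j)$, with n held constant, is g. Let ∂ denote differentiation with respect to $O_{bl}$. Then

$$\partial q_{ij}=\frac n{m_is_j}\Big(\delta_{ib}\delta_{jl}-\delta_{ib}\frac{O_{ij}}{m_i}-\delta_{jl}\frac{O_{ij}}{s_j}\Big)\in[-\eta,\eta],$$

$$\partial A_i=2\delta_{ib}\Big(\frac{nO_{il}}{m_i^2s_l}-\frac{A_i}{m_i}\Big)-\frac{nO_{il}^2}{m_i^2s_l^2}\in[-3\eta,2\eta].$$

The second inclusion uses $A_i\le n/s_*$, which follows from (2). The same inclusion holds for $\partial B_j$, so $\partial g_{ij}\in[-6\eta,8\eta]$.

The positive and negative parts of D′ − D have equal mass, at most d. After a fraction v of the segment, each $g_{ij}$ has therefore changed by at most $14\eta dv$. This proves the bound on L. The Taylor remainder is at most $\int_0^1 2d\cdot14\eta dv\,\mathrm dv=14\eta d^2$. □

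**Lemma 4** *If* $E_*>0$*, then* $\rho\le\max_{i,j,l}(g_{ij}-g_{il})\le L\le8\rho$.

*Proof* Let W be the maximum in the statement. We have

$$g_{ij}-g_{il}=2(q_{ij}-q_{il})-(B_j-B_l).$$

Since $\sum_i(m_i/n)q_{ij}=1$, averaging over i gives $|B_j-B_l|\le W$. Hence $|q_{ij}-q_{il}|\le W$. Averaging over l with weights $s_l/n$ gives $|q_{ij}-1|\le W$.

Finally, $A_i$ and $B_j$ are averages of ratios lying in [1 − ρ, 1 + ρ]. So $|g_{ij}|\le4\rho$. □

### Leading constant

**Theorem 2** *Fix ε > 0. Consider tables D with positive margins for which* $w=\rho E_*\to\infty$*, where I and J may vary. Put* $K=\lfloor w^{1/3}\rfloor$.

*(a) Suppose that the public parameter satisfies λ → ∞ and λ = o(w). At all tables within distance K of D, ClipChi is eventually unbiased, and its expected error is uniformly at most* $(1+o(1))L(D)/\epsilon$.

*(b) Every ε-differentially private mechanism has expected error at least* $(1-o(1))L(D)/\sinh\epsilon$ *at one of those tables.*

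At ε = 0.1, the value used for the synthetic-data plots in [2], the two constants differ by less than 0.2%.

*Proof* By (2), $\rho\le n/\max(m_*,s_*)$, so μ ≥ w. Within distance K, all margins thus change by a factor 1 + o(1), and Lemma 3 eventually applies with $\eta=4/E_*$. Lemma 4 gives $LE_*\ge w$. Consequently $K^2/E_*$ and $\lambda/E_*$ are both o(L).

(a) Throughout the ball, Lemma 2(iii) eventually gives G = χ², and Lemma 3 gives $\sigma\le(1+o(1))L(D)$. The expected error is $\lambda\sigma/(\gamma-1)$, and $\lambda/(\gamma-1)\to1/\epsilon$.

(b) Choose K records. For 0 ≤ k ≤ K, form $D_k$ by placing k of them in a cell that maximizes g, and the rest in a cell that minimizes g. Consecutive tables are neighbors. By Lemma 3, $\chi^2(D_k)=x_0+kL+o(L)$ uniformly in k, for some $x_0$.

Let X be the output minus $x_0$, divided by L, and let $P_k$ be its law at $D_k$. Then

$$\sum_{k=0}^K\mathbb E_k|X-k|\ge\int_0^K\Big(\sum_{k<u}P_k(X>u)+\sum_{k>u}P_k(X\le u)\Big)\mathrm du.$$

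For j < u < j + 1, put $p=P_j(X>u)$ and $p'=P_{j+1}(X\le u)$. Privacy gives $1-p\le e^\epsilon p'$ and $1-p'\le e^\epsilon p$. Hence $p+p'\ge2/(1+e^\epsilon)$.

Let $h=\lfloor\sqrt K\rfloor$. If h ≤ j ≤ K − h, privacy at distances 0, …, h − 1 shows that the integrand is at least

$$(p+p')\sum_{i=0}^{h-1}e^{-\epsilon i}\ge\frac{1-e^{-\epsilon h}}{\sinh\epsilon}.$$

There are K − 2h + 1 such j. Dividing by K + 1 gives $\max_k\mathbb E_k|X-k|\ge(1-o(1))/\sinh\epsilon$, which proves (b). □

### Public row sums

In the model of [2], clipping is unnecessary and the worst-case constant can be reduced.

**Corollary 1** *Suppose that the row sums are positive and public, and that neighbors differ by a move within a row. Take λ and Z as in Algorithm 1, and put* $\sigma_R=\min\{\Delta_R,\ L+50\lambda/E_*\}$*. Then* $\chi^2+\lambda\sigma_RZ$ *is ε-differentially private and unbiased, and its expected error is*

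$$\frac{\lambda\,\sigma_R}{\epsilon(\lambda-1)-3}.$$

*Proof* By the privacy argument of Theorem 1, it suffices to show that $|\chi^2(D)-\chi^2(D')|\le\sigma_R(D)$ and $\theta\sigma_R(D')\le\sigma_R(D)$. If $\sigma_R(D)=\Delta_R$, the first inequality is the theorem of [2] and the second is immediate. Otherwise (3) gives $s_*>25\lambda$. The row sums do not change, so the bound (7) holds on the segment, and (8) follows with $\sigma_R$ in place of σ. □

As λ → ∞, the output converges in distribution to that of RandChiDist. For large finite λ, it loses an arbitrarily small factor in the worst case and still adapts to the table.

### Differentially private hypothesis testing

An analyst may compare Y with any number of critical values at no further privacy cost.

Fix I, J, ε and λ. Suppose that the records are sampled independently, with cell probabilities within $O(n^{-1/2})$ of a fixed positive product distribution. Then $\rho=O_P(n^{-1/2})$ and $1/E_*=O_P(1/n)$. Proposition 1 and Lemma 4 give

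$$Y-\chi^2=O_P(n^{-1/2}).$$

The ordinary χ² critical value therefore gives the same limiting size and local power as the non-private test. The noise of RandChiDist does not vanish in this limit.

### Complexity analysis

The levels $M_\lambda$ and $S_\lambda$ are found by sorting the margins. Everything else takes a constant number of passes over the table. The noise is a random sign times $U^{-1/\gamma}-1$, with U uniform on (0, 1). The total cost is $O(IJ+I\log I+J\log J)$ real arithmetic operations.

## Evaluation

The comparisons in this section are calculated from the formulas above; no simulations are used. Table 2 gives three families in which $t\Delta_R/\Psi_t$ is unbounded.

**Table 2** Orders of error

| Table | $t\Delta_R$ is at least | $\Psi_t$ is at most |
|---|---|---|
| All expected counts equal E, and all residuals are at most $3\sqrt E$ in size | $tI$ | $3t/\sqrt E+t^2/E$ |
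| Smallest row sum m, and equal column sums | $tn/m$ | $tJ$ |
| One record alone in its row and column, and all other margins above t + 1 | $tn$ | $n$ |

The third family shows why clipping is needed. For t ≥ 3, moving the isolated record to an occupied cell lowers χ² by at least $n-2n/(t+1)\ge n/2$, by the proof of Lemma 2(i). Noise scaled to a smooth sensitivity bound for the unclipped statistic therefore has order at least n/ε. With t = ⌈1/ε⌉, ClipChi has error O(n).

Table 3 gives numerical values. No clipping occurs in these examples.

**Table 3** Expected errors for ε = 1 and λ = 10

| Table | RandChiDist (public row sums) | ClipChi (no public margins) |
|---|---|---|
| 2 × 3, all $E_{ij}=10^4$, residuals at most 200 in size | 4.0 | ≤ 0.35 |
| 2 × 2, row sums 5 and 895, column sums 450 | 180.8 | ≤ 33 |
| 2 × 2, all cells equal to 50 | 4.0 | 16.7 |

## Discussion

Each term of (4) corresponds to a way of changing χ² with about t records. The term tρ comes from following the gradient. The term $t^2/E_*$ comes from the curvature at the cell with the smallest expected count. The term $nt/T_t$ takes over when a row or column is so small that about t records can rebuild it. Proposition 2 shows that no other change does better by more than a constant factor.

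The results have three limitations.

- The constants in Theorem 1 are large and have not been optimized. The last row of Table 3 shows that RandChiDist can be more accurate on a small balanced table. If the row sums may be published, Corollary 1 with large λ makes this loss arbitrarily small.
- The lower bounds concern mechanisms that protect both attributes of a record. We do not claim them for the model with public row sums.
- The optimality statements concern the χ² value. The statement on test size and power is asymptotic, and we do not claim exact finite-sample control of Type I errors.

## Conclusion

The χ² value of any I × J table can be released under ε-differential privacy with no public margins. For 1/n ≤ ε ≤ 1, its local minimax error has the closed form (4) with t = ⌈1/ε⌉, up to absolute constants, and ClipChi attains this error in nearly linear time. In the large-count regime of Theorem 2, the leading constant is determined within the factor sinh(ε)/ε. Finding the best constants for small tables remains open.
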